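# Doubly Exponential Peaking in Generalized Nash Equilibrium Seeking via Left-Eigenvector Estimation Over Digraphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article bounds the transient of the continuous-time generalized Nash equilibrium seeking dynamics that Zhu, Yu, Ren, Wen, and Gu proposed for weight-unbalanced digraphs. These dynamics divide by a running estimate of the left eigenvector and converge exponentially under a known gain condition. For every large $N$, an $N$-player digraph with weights 1 and 2 and in-degrees at most 6 is constructed on which no choice of the two consensus gains keeps the worst-case peak below $\exp(c2^{N/10})$. The worst case is taken over strongly monotone games with bounded constants and unit initial errors. Under the gain condition, the peak is at most $\exp(C2^{13N})$ on all such digraphs. On a second family, the peak remains doubly exponential when the estimator shares the consensus gain, for all common gains between an explicit sufficient value and a prescribed power of it. Finally, division-free dynamics, started from zero estimates and run with a large enough gain, are shown to have a peak bounded independently of the digraph, even with local action sets.**

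***Index Terms*—Coupling constraints, generalized Nash equilibrium (GNE), left-eigenvector estimation, lower bounds, peaking, weight-unbalanced digraphs.**

## I. Introduction

In a networked game, a player who cannot observe the other actions can estimate them by consensus and take gradient steps at the estimate [2], [3]. On a weight-unbalanced digraph, consensus weights player $i$ by the entry $\xi_i$ of the left null vector of the Laplacian. A standard correction is to estimate $\xi_i$ online and divide by the estimate. It was developed for distributed optimization [4], [5].

Zhu, Yu, Ren, Wen, and Gu [1] applied this correction to games with coupled costs and coupling equality constraints. They proved exponential convergence without local action sets and left the case with such sets open. Eigenvector estimation has also been used for Nash problems in discrete time [6] and for constrained aggregative games [7]. In [1], the estimation error is treated as a vanishing perturbation, and the constant in front of the exponential contains the exponential of a bound on its time integral. In [6], the corresponding constant is unspecified. It is natural to ask whether a better proof, or better gains, would make the constant in [1] moderate.

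The closest work on this question is by Liang, Chen, Luo, and Yuan [8]. They observed that inverting very small early estimates destabilizes discrete-time optimization, and they removed the effect by repeated gossip. Their lower bound concerns convergence rates. Liang, Song, and Yuan [9] later gave an averaging protocol without division. Peaking is classical in control [10], but we know of no earlier lower bound on the size of the transient caused by eigenvector estimation.

This article makes three contributions.

1) For strongly monotone games with bounded constants on digraphs of bounded degree, the worst-case peak of the dynamics in [1] is doubly exponential in the number of players. The lower bound holds for *all* consensus gains, so no sharper gain condition can remove it. In the main case, the estimates that drive the growth stay in $[1/4,1]$. The cause is thus different from the small denominators of [8].
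2) Running the estimator at the consensus gain does not remove the effect. For any prescribed power, there are digraphs on which it persists for all common gains between an explicit sufficient value and that power of it.
3) The effect is not inherent in the GNE problem. For globally Lipschitz, strongly monotone pseudogradients, division-free dynamics with no more states and a large enough gain have a peak independent of the digraph. They also cover local action sets on unbalanced digraphs, the setting left open in [1].

Section II fixes the setting, Section III states the results, and Section IV gives the two constructions. Section V concludes, and the appendices contain the main proofs.

## II. Preliminaries and Game Formulation

*Notations:* $\|\cdot\|$ is the Euclidean or induced norm, $\|\cdot\|_\infty$ is the largest absolute entry, and $P_\Omega$ and $N_\Omega$ are the projection and the normal cone. Unless stated otherwise, $c$, $C$, and the constants in $O(\cdot)$ are positive absolute constants that may change from line to line.

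### A. Instability and Projection Properties

The lower bounds use Chetaev's method [11] with the following standard quadratic forms.

*Lemma 1:* Let $H$ be a real square matrix and $p_0$ a real vector. Suppose that $u^Tp_0\ne0$ for a left eigenvector $u^T$ of $H$ whose eigenvalue has positive real part. Then there are $\sigma>0$ and a symmetric $P$ with
$$H^TP+PH\succeq2\sigma P+2I,\qquad p_0^TPp_0>0.$$

*Proof:* Take $\sigma$ below that real part such that $H-\sigma I$ has no eigenvalue on the imaginary axis. On the unstable and stable subspaces of $H-\sigma I$, Lyapunov's theorem gives positive definite forms whose derivatives are positive and negative definite, respectively. The unstable component of $p_0$ is nonzero. Subtract the second form from a large multiple of the first, and rescale. □

*Lemma 2 (see [1, Lemma 1]):* Let $\Omega$ be nonempty, closed, and convex, $x=P_\Omega(w)$, and $x^*=P_\Omega(w^*)$. Then $(w-w^*)^T(x-x^*)\ge\|x-x^*\|^2$. The function $\Phi(w)=\frac12(\|w-x^*\|^2-\|w-x\|^2)$ satisfies $\Phi\ge\frac12\|x-x^*\|^2$ and $\nabla\Phi=x-x^*$.

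### B. Graph Theory

All digraphs are strongly connected. Player $i$ *listens to* player $l$ if $a_{il}>0$. For a family $v=(v_1,\dots,v_N)$ of scalars or vectors, let $(Lv)_i=\sum_la_{il}(v_i-v_l)$. Let $\xi>0$ satisfy $\xi^TL=0$ and $\sum_i\xi_i=1$, and let $\Xi=\mathrm{diag}(\xi)$. Write $\bar v=\sum_i\xi_iv_i$ and $\langle u,v\rangle_\xi=\sum_i\xi_iu_i^Tv_i$. Let $v^\perp$ be $v$ minus its arithmetic mean. Subtracting a single vector from a family means subtracting it from each member.

With $\nu$ the second smallest eigenvalue of $(\Xi L+L^T\Xi)/2$,
$$Q(v):=\langle v,Lv\rangle_\xi=\tfrac12\sum_{i,l}\xi_ia_{il}\|v_i-v_l\|^2\ge\nu\|v^\perp\|^2,\qquad\|v_i-v_l\|\le2\|v^\perp\|.\tag{1}$$

The *walk* jumps from $i$ to $l$ at rate $a_{il}$, so its transition matrix is $e^{-Lt}$. Across any cut, the flux $\sum\xi_ia_{il}$ is the same in both directions. Let $\mathcal D_N$ be the set of $N$-vertex digraphs with $a_{il}\in\{0,1,2\}$ and $\sum_la_{il}\le6$.

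A *ramp of height $h$* has one vertex at each level $0,\dots,h$. Level $j$ listens to level $j+1$ with weight 1, and level $j+1$ listens to level $j$ with weight 2. Level 0 is the *foot* and level $h$ is the *top*.

*Lemma 3:* If levels $0,\dots,h-1$ listen to no other vertex, the walk from the foot reaches level $h$ by time $t$ with probability at most $(1+t)2^{-h}$.

*Proof:* The drift of $2^{\text{level}}$ is 1 at the foot and 0 at levels $1,\dots,h-1$. Apply optional stopping. □

### C. Game Formulation

Player $i$ minimizes $f_i(x_i,x_{-i})$ over $x_i\in\Omega_i\subset R^{n_i}$ subject to $\sum_jB_jx_j=\sum_jb_j\in R^m$. The data $f_i,\Omega_i,B_i,b_i$ are private. Let $n=\sum_in_i$, $\Omega=\prod_i\Omega_i$, $B=[B_1,\dots,B_N]$, and $F=\mathrm{col}(\nabla_1f_1,\dots,\nabla_Nf_N)$.

*Assumption 1:* Each $\Omega_i$ is nonempty, closed, and convex. On $R^n$, $F$ is 1-strongly monotone and $K$-Lipschitz. Moreover, $\|B\|\le K$.

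*Assumption 2:* There is a pair $(x^*,\lambda^*)$ with
$$0\in F(x^*)+B^T\lambda^*+N_\Omega(x^*),\qquad Bx^*=\textstyle\sum_jb_j.\tag{2}$$

Then $x^*$ is the unique variational GNE. Let $\mathcal P_K$ be the class of games that satisfy both assumptions, have $\Omega=R^n$ and every $B_i$ of full row rank, and in which $\|x^*\|$, $\|\lambda^*\|$, and $\sum_i\|b_i\|$ are at most 1.

## III. Peaking of Continuous-Time Coordination Dynamics

Player $i$ holds a multiplier $\lambda_i$ and an estimate $y^i=\mathrm{col}(y_1^i,\dots,y_N^i)$ of $x$, with $y_i^i=x_i$. Write $y_j=(y_j^1,\dots,y_j^N)$ for the family of estimates of $x_j$. The error is measured by
$$\mathrm{err}(t)=\max_{i,j}\max\{\|y_j^i(t)-x_j^*\|,\ \|\lambda_i(t)-\lambda^*\|\}.$$

### A. GNE Seeking With Eigenvector Estimation

Consider
$$\begin{aligned}
\dot y_i^i&=-(\mu_i^i)^{-1}\big(\nabla_if_i(y^i)+B_i^T\lambda_i\big)-\varepsilon(Ly_i)_i\\
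\dot y_j^i&=-\varepsilon(Ly_j)_i,\qquad j\ne i\\
\dot\lambda_i&=(\mu_i^i)^{-1}(B_ix_i-b_i)-a(L\lambda)_i-z_i\\
\dot z_i&=a(L\lambda)_i,\qquad\dot\mu_i=-\gamma(L\mu)_i
\end{aligned}\tag{3}$$
where $z_i(0)=0$ and $\mu_i(0)$ is the $i$th unit vector of $R^N$. Thus $\bar z\equiv0$, and $\mu_i^i(t)=[e^{-\gamma Lt}]_{ii}$ is a return probability of the walk. For $\gamma=1$, this is [1, (14)]. The gain $\gamma$ is added to cover faster estimators.

For the class $\mathcal P_K$, the gain condition of [1] reads
$$\varepsilon\nu>K+K^2,\qquad a\nu>\frac{(\theta+1)^2}{\theta}\quad\text{for some }\theta>\max\Big\{0,\frac{K^2}{\xi_{\min}\lambda_{\min}(\bar Q)}-1\Big\}\tag{4}$$
where $\bar Q=\begin{pmatrix}\varepsilon\nu-K&-K/\sqrt N\\-K/\sqrt N&1/N\end{pmatrix}$.

*Lemma 4 (see [1, Th. 2] and the bound on $w_1$ in its proof):* Let the game lie in $\mathcal P_K$ and let (4) hold. For $\gamma=1$, (3) converges exponentially to $y^i=x^*$, $\lambda_i=\lambda^*$, $z_i=(B_ix_i^*-b_i)/\xi_i$. With tildes denoting deviations from this point, put
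$$V=\sum_i\xi_i\|\tilde y^i\|^2+\frac{\theta}{\theta+1}\|\tilde\lambda\|_\xi^2+\frac1{\theta+1}\|\tilde\lambda+\tilde z\|_\xi^2.$$
If each $\mu_i^i$ in (3) is replaced by $\xi_i$, then $\dot V\le0$ wherever $\bar z=0$.

Define the *peak* $\Pi(\mathcal G;\varepsilon,a,\gamma)$ as the supremum of $\mathrm{err}(t)$ over $t\ge0$, over games in $\mathcal P_K$, and over initial values with $\sum_i\|y^i(0)-x^*\|^2\le1$ and $\max_i\|\lambda_i(0)-\lambda^*\|\le1$. Any estimate $\mathrm{err}(t)\le Ae^{-\alpha t}$ with $\alpha\ge0$ that is valid for these data must have $A\ge\Pi$.

*Theorem 1:* There are absolute constants $K_0$ and $N_0$ such that the following statements hold for $K\ge K_0$ and $N\ge N_0$.

1) The digraph $\mathcal G\in\mathcal D_N$ of Example 1 satisfies
$$\Pi(\mathcal G;\varepsilon,a,\gamma)\ge c\exp\big(c2^{N/10}/\gamma\big)\qquad\text{for all }\varepsilon,a,\gamma>0.$$
2) On that digraph, let $\gamma=1$ and let $\varepsilon,a$ satisfy (4). There is a quadratic game in $\mathcal P_K$ with $x^*=0$ whose trajectory from $y=0$, $\lambda=0$ converges exponentially and yet has $\sup_t\|x(t)\|\ge\exp(c2^{N/10})$.
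3) For every $\mathcal G\in\mathcal D_N$ and all gains satisfying (4), $\Pi\le\exp\big(CK(N+2^{13N}/\gamma)\big)$.

In particular, for fixed $K\ge K_0$,
$$\log\log\max_{\mathcal G\in\mathcal D_N}\ \inf_{\varepsilon,a>0}\Pi(\mathcal G;\varepsilon,a,1)=\Theta(N).$$

*Proof:* See Appendices A and B. □

*Remark 1:* The mechanism is as follows. Let $F(x)=Ax$ and $b_i=0$. At high gains, the network averages approximately obey
$$\dot x=-R(Ax+B^T\lambda),\qquad\dot\lambda=BRx,\qquad R=\mathrm{diag}\big((\xi_i/\mu_i^i)I_{n_i}\big).$$
With one constraint, the steady-state gain $BRA^{-1}B^T$ can be negative although $BA^{-1}B^T$ is positive. Integral action with a gain of the wrong sign is unstable [12], and $R$ can stay wrong for an exponentially long time. This requires both kinds of coupling in [1]. For frozen $R$, separable costs make $\|x\|^2+\|\lambda\|^2$ nonincreasing, and removing the constraint makes $x^TR^{-1}x$ nonincreasing.

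The first bound in Theorem 1 weakens as $\gamma$ grows, which suggests taking $\gamma=\varepsilon=a$. The next result shows that this choice can fail too.

*Theorem 2:* Fix $K\ge K_0$ and an integer $k\ge1$. For all large $h$, the digraph $\mathcal G\in\mathcal D_N$ of Example 2, with $N=k(h+1)+3$, has the following properties.

1) Condition (4) holds whenever $\varepsilon,a\ge g_0:=CK^2N^54^h$.
2) For all $a,\gamma>0$ and $1\le\varepsilon\le c2^{kh/2}$,
$$\Pi(\mathcal G;\varepsilon,a,\gamma)\ge cN^{-1/2}\exp\big(c2^{h/2}\varepsilon/\gamma\big).$$

Hence, if $s\ge1$, $k>4s$, and $h$ is large, the peak is doubly exponential in $N$ for every common gain $\varepsilon=a=\gamma\in[g_0,g_0^s]$.

*Proof:* See Appendices A and C. □

### B. GNE Seeking Without Division

Now allow local action sets. Let $y_i^i=x_i=P_{\Omega_i}(w_i)$, $v_i^i=1$, and $g_i=s_i+B_ix_i-b_i$. Player $i$ runs
$$\begin{aligned}
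\dot w_i&=-w_i+x_i-\nabla_if_i(y^i)-B_i^T\lambda_i\\
\dot y_j^i&=-\varepsilon(Ly_j)_i,\qquad\dot v_j^i=-\varepsilon(Lv_j)_i,\qquad j\ne i\\
\dot s_i&=-\varepsilon\big[(Lg)_i-B_i(Ly_i)_i+b_i(Lv_i)_i\big]\\
\dot\lambda_i&=g_i-\varepsilon(L\lambda)_i
\end{aligned}\tag{5}$$
from $y_j^i(0)=0$ and $v_j^i(0)=0$ for $j\ne i$, and $s_i(0)=0$. The values $w_i(0)$ and $\lambda_i(0)$ are arbitrary.

*Remark 2:* The projected output comes from [1], and leader-following estimation appears in [3]. The scalars $v_j^i$ are a continuous-time form of the anchoring in [9]. The state $s_i$ lets player $i$ evaluate $\sum_j(B_jy_j^i-b_jv_j^i)$ exactly without knowing the other blocks. Each player has $n+2m+N-1$ states, one fewer than in (3), and broadcasts one additional $m$-vector.

*Theorem 3:* Let Assumptions 1 and 2 hold. Put $w^*=x^*-F(x^*)-B^T\lambda^*$ and
$$D=\|x^*\|+\|w(0)-w^*\|+\max_i\|\lambda_i(0)-\lambda^*\|+\sum_i\|b_i\|.$$
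There is $C_K$, depending only on $K$, such that on every strongly connected digraph with $\varepsilon\nu\ge C_K$, the solution of (5) satisfies $\mathrm{err}(t)\le C_KD$ for all $t$, and $y^i(t)\to x^*$ for all $i$. If $\Omega=R^n$ and $B$ has full row rank, then $\|x(t)-x^*\|\le C_KDe^{-\alpha t}$, where $\alpha>0$ depends only on $K$ and the smallest singular value of $B$.

*Proof:* See Appendix D. □

## IV. Examples

In both examples, actions are scalar, $m=1$, $b_i=0$, and edges outside ramps have weight 1. Both contain a *triangle*: 3 listens to 4, 4 to 5, and 5 to 3, and all three listen to a vertex $o$. The costs of players 3 and 4 are
$$f_3=\tfrac12x_3^2+9x_3x_4,\qquad f_4=\tfrac12x_4^2-9x_3x_4.$$
Unless specified otherwise, $f_i=\frac12x_i^2$ and $B_i=0$.

*Example 1:* Write $N=10h+11+h'$ with $0\le h'\le9$. Besides the triangle, the digraph has three parts.

- The *wells* are two ramps of heights $h+4$ and $h$ with common top $o$. Their feet are players 1 and 2, respectively.
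- The *ring* consists of three ramps of height $2h$ in cyclic order. Each top listens to the next foot and to $o$.
- The *stem* is a ramp of height $2h+h'$ with foot $o$. Its top $u$ listens to player 3 and to the three feet of the ring.

For an absolute constant $S\ge2$ fixed in Appendix B, let
$$f_1=S(x_1^2+x_1x_2-x_1),\quad f_2=S(x_2^2+x_1x_2-4x_2),\quad B_1=S,\quad B_2=4S.$$
Then $x^*=0$, $\lambda^*=1$, and Assumption 1 holds with $K_0=5S$.

*Example 2:* Add to the triangle a chain of $k$ ramps of height $h$, the first with foot $o$. Each top listens to the next foot, except that the last top listens to player 3. Take $x^*=0$ and $\lambda^*=0$.

*Remark 3:* To meet the rank condition of $\mathcal P_K$, replace each zero $B_i$ by a small $\beta>0$ and subtract $\beta\lambda^*x_i$ from $f_i$. This preserves $(x^*,\lambda^*)$, and trajectories depend continuously on $\beta$ over bounded time intervals. It therefore suffices to prove the lower bounds for $\beta=0$. The required $\beta$ may be very small, and it is the only part of the game that depends on the gains.

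## V. Conclusion

The leading constant in the exponential convergence theorem of [1] must be doubly exponential in the number of players, even for games with bounded constants on digraphs of bounded degree. No tuning of the two consensus gains avoids this, whereas the division-free dynamics (5) have a graph-independent peak. The exponents $1/10$ and $13$ are not optimized. A sufficiently fast estimator removes the doubly exponential peak by Theorem 1, and the least speed that does so remains to be determined.

## Appendix A
## Instability of the Triangle

Since $B_3=B_4=0$, the pair $(y_3,y_4)$ obeys a linear homogeneous system of its own.

*Lemma 5:* There are absolute constants $G_0\ge1$ and $\sigma_0>0$ with the following property in both examples, for large $h$. Suppose that $\varepsilon\mu_3^3,\varepsilon\mu_4^4\le1/G_0$ on an interval with left endpoint $t_0$. Then some solution, defined for all $t\ge0$, satisfies $\|(y_3,y_4)(t_0)\|_\infty\le1$ and, on that interval, $\|(y_3,y_4)(t)\|_\infty\ge ce^{\sigma_0\varepsilon(t-t_0)}$.

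*Proof:* Use the time $\tau=\varepsilon(t-t_0)$. Describe the six entries held in the triangle by
$$p=(y_4^3,y_3^4,y_3^5,y_4^5),\qquad\phi=(\phi_3,\phi_4)=(x_3+9y_4^3,\ x_4-9y_3^4),$$
and let $d=(y_3^o,y_4^o)$. Then
$$p'=\begin{pmatrix}-2&9&0&0\\0&-2&1&0\\-9&0&-2&0\\1&0&0&-2\end{pmatrix}p+O(\|\phi\|+\|d\|),\qquad\phi_i'=-\frac{\phi_i}{\varepsilon\mu_i^i}+O(\|p\|+\|\phi\|+\|d\|).$$
The matrix has the eigenvalue $-2+81^{1/3}e^{\mathrm i\pi/3}$, whose real part is positive. Take $P$, $\sigma_0$, and $p_0$ as in Lemma 1. For $G_0$ large, Young's inequality shows that $U=p^TPp-\|\phi\|^2$ satisfies
$$U'\ge2\sigma_0U+\|(p,\phi)\|^2-C\|d\|^2.\tag{6}$$

At $\tau=0$, take $p=p_0$, $\phi=0$, and all entries outside the triangle equal to zero. Let the walk from $o$ first enter the triangle at time $\mathcal T$ and vertex $J$. Outside the triangle the equations are pure consensus, so
$$y_j^o(\tau)=\mathbb E\big[y_j^J(\tau-\mathcal T);\ \mathcal T\le\tau\big],\qquad j=3,4.$$
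The walk needs at least $h$ jumps, each of rate at most 6, so $\mathbb Ee^{-\sigma_0\mathcal T}\le(6/(6+\sigma_0))^h$. By Minkowski's inequality,
$$\int_0^\tau e^{-2\sigma_0s}\|d\|^2ds\le C\Big(\frac6{6+\sigma_0}\Big)^{2h}\int_0^\tau e^{-2\sigma_0s}\|(p,\phi)\|^2ds.$$
For large $h$, integrating (6) with the factor $e^{-2\sigma_0\tau}$ now gives $U(\tau)\ge e^{2\sigma_0\tau}p_0^TPp_0$. Rescale the solution and extend it to all $t\ge0$. □

## Appendix B
## Proof of Theorem 1

Throughout, $h$ is large and $\Gamma=2^{3h/2}$.

*Stationary masses.* Write $\xi_{(j)}$ for the mass at level $j$ of a ramp. Flux balance gives $\xi_{(j)}=2\xi_{(j+1)}$ in the wells and $\xi_{(j)}\ge2\xi_{(j+1)}$ in the stem. Hence $\xi_o=2^{-h-4}\xi_1$ and $\xi_u\le2^{-2h}\xi_o$. It also gives $\xi_3+\xi_4+\xi_5=\xi_u$ and, by symmetry, mass $\xi_u$ at each top of the ring.

In a ring ramp, $\xi_{(j)}=2\xi_{(j+1)}+2\xi_u$, so $\xi_{(j)}\le3\cdot2^{2h-j}\xi_u\le3\cdot2^{-j}\xi_o$. The total mass outside the set $\mathcal W$ of well vertices is thus at most $20\xi_o$. Consequently,
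$$\xi_1=16\xi_2\ge\tfrac14,\qquad\xi_o\ge2^{-h-6},\qquad\sum_{l\notin\mathcal W}\xi_l\le2^{1-h},\qquad\xi_3,\xi_4\le2^{-3h}.\tag{7}$$

Statement 1) is proved in three cases.

### Case 1: $\varepsilon\le\Gamma$

Since $\mu_i^i\to\xi_i$, (7) shows that Lemma 5 applies on some interval $[t_0,\infty)$. Scaling the resulting unbounded solution gives $\Pi=\infty$.

### Case 2: $a\le\Gamma$

We first find a small nonreal eigenvalue $\ell$ of $L$. Let $\varpi=e^{2\pi\mathrm i/3}$. Let $\psi$ vanish outside the ring and equal $\varpi^l\varphi_j$ at level $j$ of ring ramp $l\in\{0,1,2\}$, with $\varphi_0=1$. Since $1+\varpi+\varpi^2=0$, $L\psi$ vanishes outside the ring. The equations $L\psi=\ell\psi$ below the tops are equivalent to
$$\varphi_j-\varphi_{j+1}=\ell\sum_{i\le j}2^{j-i}\varphi_i,\qquad\text{that is,}\qquad\varphi_j=1-\ell\sum_{i<j}(2^{j-i}-1)\varphi_i.$$
The equation at the tops is
$$2(\varphi_{2h}-\varphi_{2h-1})+(2-\ell)\varphi_{2h}-\varpi=0.\tag{8}$$

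Put $\ell=2^{-2h}\vartheta$. Then $|\varphi_j|\le1+|\vartheta|\sum_{i<j}2^{-i}|\varphi_i|$, so $|\varphi_j|\le e^{2|\vartheta|}$. Also $\varphi_i\to1$ for fixed $i$ as $h\to\infty$. By dominated convergence, $\varphi_{2h-1}-\varphi_{2h}\to\vartheta$ and $\varphi_{2h}\to1-2\vartheta$, locally uniformly in $\vartheta$. The left side of (8) is a polynomial in $\vartheta$ that tends to $2-\varpi-6\vartheta$. Hurwitz's theorem yields an eigenvalue
$$\ell=2^{-2h}\big((2-\varpi)/6+o(1)\big).$$

Because $\psi$ vanishes at players 1 and 2, (3) has the complex solution $y=0$, $\lambda=1+\chi(t)\psi$, $z=a\ell\psi\int_0^t\chi$, where
$$\chi(t)=\frac{s_1e^{s_1t}-s_2e^{s_2t}}{s_1-s_2}$$
and $s_1,s_2$ are the roots of $s^2+a\ell s+a\ell=0$. Since $|a\ell|\le C2^{-h/2}$, these roots are $\sqrt{a\ell}\,(\pm\mathrm i+o(1))$, uniformly in $a\le\Gamma$. The argument of $\ell$ tends to a point of $(-\pi/2,0)$, so one root has positive real part. The real or imaginary part of $\chi\psi$ is then unbounded. Scaling gives $\Pi=\infty$.

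### Case 3: $\varepsilon,a>\Gamma$

Start from $y=0$ and $\lambda=0$. Then $y_j\equiv0$ for $j\ne1,2$. Define
$$p=(\bar y_1,\bar y_2,\bar\lambda-1),\qquad e_0=\lambda-\bar\lambda,\qquad e_j=y_j-\bar y_j\quad(j=1,2).$$
Let $\Delta$ be the largest absolute entry of $e_0,e_1,e_2$ at players 1 and 2. Put $r_i=\xi_i/\mu_i^i$ and $\rho=r_2/r_1$.

*Step 1: The averaged matrix.* Let
$$H(\rho)=\begin{pmatrix}-2&-1&-1\\-\rho&-2\rho&-4\rho\\1&4\rho&0\end{pmatrix},\qquad\det H(\rho)=2\rho(1-14\rho).$$
The determinant of $H(1/16)$ is positive, so this matrix has a positive real eigenvalue. The corresponding left eigenvector has a nonzero third entry, because the upper left $2\times2$ block is Hurwitz. Apply Lemma 1 with $p_0=p(0)=(0,0,-1)$ to obtain $P$ and $\sigma$. Fix $\eta\in(0,1/4]$ such that
$$H(\rho)^TP+PH(\rho)\succeq2\sigma P+I\qquad\text{whenever }|16\rho-1|\le8\eta,$$
and fix $S=\max\{2,6/\sigma\}$.

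*Step 2: The estimator.* On an isolated ramp of height $h$, the walk is reversible. Its return probability at the foot is therefore at least the stationary mass of the foot, which exceeds $1/2$. The walks from players 1 and 2 can each be coupled with this walk until they reach level $h$.

Let $T=\eta2^h-1$. By Lemma 3, for $t\le T/\gamma$, both $\mu_1^1$ and $\mu_2^2$ lie within $\eta$ of that return probability. On this interval, which is used from now on,
$$\mu_1^1,\mu_2^2\in[\tfrac14,1],\qquad|16\rho-1|\le8\eta,\qquad\tfrac14\le r_1\le4.$$
Averaging (3) gives $\dot p=Sr_1H(\rho)p+O(\Delta)$. With $\kappa=2\sigma Sr_1\ge3$, it follows that
$$\tfrac{d}{dt}\,p^TPp\ge\kappa\,p^TPp+\tfrac18\|p\|^2-C\Delta^2.\tag{9}$$

*Step 3: Disagreement.* Put $\zeta=e_0+z$ and
$$W=\tfrac12\Big(\|\zeta\|_\xi^2+\sum_{j=0}^2\|e_j\|_\xi^2\Big),\qquad E=\sum_{j=0}^2Q(e_j).$$
For $j=1,2$,
$$\tfrac{d}{dt}\tfrac12\|e_j\|_\xi^2\le-\varepsilon Q(e_j)+C\Delta(\|p\|+\Delta).$$
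The input $v_i=B_ix_i/\mu_i^i$ is supported on players 1 and 2 and is $O(\|p\|+\Delta)$. We have
$$\dot e_0=v-\bar v-aLe_0-\zeta+e_0,\qquad\dot\zeta=v-\bar v-\zeta+e_0.$$
Since $\bar e_0=\bar\zeta=0$,
$$\tfrac{d}{dt}\tfrac12\big(\|e_0\|_\xi^2+\|\zeta\|_\xi^2\big)=-aQ(e_0)+\|e_0\|_\xi^2-\|\zeta\|_\xi^2+\langle e_0+\zeta,v\rangle_\xi.$$
Adding these relations and using $\langle\zeta,v\rangle_\xi-\|\zeta\|_\xi^2\le\frac14\|v\|_\xi^2$ gives
$$\dot W\le-\Gamma E+2W+C(\|p\|^2+\Delta^2).\tag{10}$$

To bound $\Delta$, let $e$ be one of $e_0,e_1,e_2$, with entries $e^l$, and let $i\in\{1,2\}$. Since $\bar e=0$,
$$e^i\sum_{l\in\mathcal W}\xi_l=\sum_{l\in\mathcal W}\xi_l(e^i-e^l)-\sum_{l\notin\mathcal W}\xi_le^l.$$
In $Q(e)$, the squared difference between levels $j$ and $j+1$ of a well has coefficient $\xi_{(j)}$. The reciprocals of these coefficients sum to at most $2/\xi_o$. By Cauchy–Schwarz and (7), $|e^i-e^l|^2\le C2^hQ(e)$ for $l\in\mathcal W$, and the square of the last sum is at most $2^{1-h}\|e\|_\xi^2$. Hence
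$$\Delta^2\le C(2^hE+2^{-h}W)\le C2^{-h/2}(\Gamma E+W).\tag{11}$$

*Step 4: Growth.* Let $U=p^TPp-\omega W$. By (9), (10), and $\kappa\ge3$,
$$\dot U-\kappa U\ge(\tfrac18-C\omega)\|p\|^2+\omega(\Gamma E+W)-C(1+\omega)\Delta^2.$$
Choose a small absolute $\omega>0$. By (11), the right side is nonnegative for large $h$. Since $W(0)=0$, we have $U(0)=p_0^TPp_0>0$, so $U(t)\ge U(0)e^{3t}$. Therefore
$$\|p(t)\|\ge ce^t,\qquad0\le t\le T/\gamma.\tag{12}$$
As $\|p\|\le\sqrt3\,\mathrm{err}$ and $T\ge c2^{N/10}$, statement 1) follows from the three cases and Remark 3.

### Statement 2)

Testing (1) on the indicator of player 3 gives $\nu\le4\xi_3\le4\cdot2^{-3h}$. Condition (4) implies $\varepsilon,a>1/\nu$, so Case 3 applies.

Let $X=\max_{t\le T}\|x(t)\|$. Each $y_j^i$ stays in the convex hull of 0 and the past values of $x_j$. Moreover, $\frac{d}{dt}\bar\lambda=S(r_1x_1+4r_2x_2)$. Hence $\|p(T)\|\le1+C(1+T)X$, and (12) gives $X\ge\exp(c2^{N/10})$. Remark 3 transfers this bound to a game in $\mathcal P_K$, and Lemma 4 gives convergence.

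### Statement 3)

Let $t_0=N/6$ and $\delta=(6e)^{-N}$. The matrix $6I-L$ is nonnegative, and $e^{-Lt}=e^{-6t}e^{(6I-L)t}$. A path of length $j<N$ contributes at least $e^{-N}(N/6)^j/j!\ge\delta$ to $e^{-Lt_0}$. So all entries of $e^{-Lt}$ are at least $\delta$ for $t\ge t_0$, and the diagonal entries are at least $e^{-N}$ before then. Thus $\mu_i^i,\xi_i\ge\delta$.

Doeblin's bound gives $|\mu_i^i(t)-\xi_i|\le(1-N\delta)^{\lfloor\gamma t/t_0\rfloor}$. Therefore $\iota(t)=\max_i|1/\mu_i^i-1/\xi_i|$ satisfies
$$\int_0^\infty\iota\,dt\le\delta^{-3}/\gamma\le2^{13N}/\gamma.$$

We may take $\theta\ge1$ in (4), since $(\theta+1)^2/\theta$ is smallest at 1. Compare (3) with the vector field in Lemma 4. The extra terms in $\dot y_i^i$ and $\dot\lambda_i$ have norms at most $\iota K(\|\tilde y^i\|+\|\tilde\lambda_i\|)$ and $\iota(K\|\tilde y^i\|+K+1)$, respectively. Hence $\dot V\le CK\iota(1+V)$. Since $V(0)\le CK^2\delta^{-2}$ and $\mathrm{err}^2\le2V/\delta$, Grönwall's inequality completes the proof. ■

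## Appendix C
## Proof of Theorem 2

*Statement 1).* Let $J=\xi_3+\xi_4+\xi_5$. Flux balance gives $(\xi_3,\xi_4,\xi_5)=(4,2,1)J/7$ and mass $(2^{h-j+1}-1)J$ at level $j$ of each ramp. Thus $\xi_{\min}\ge2^{-h}/(14N)$. Applying Cauchy–Schwarz along a path between the extreme entries of a vector gives $\nu\ge\xi_{\min}/(2N^2)$.

If $\varepsilon\nu\ge K+2K^2+1$, then $\lambda_{\min}(\bar Q)\ge1/(2N)$. One may then take $\theta=2NK^2/\xi_{\min}$, and (4) holds once $a\nu>4\theta$. Both requirements are met when $\varepsilon,a\ge CK^2N^54^h$.

*Statement 2).* Put $\tau=\gamma t$. The probability that the walk from 3 or 4 has never left the triangle and is at its starting vertex at time $\tau$ is
$$e^{-\tau}\Big(\tfrac13+\tfrac23e^{-3\tau/2}\cos\tfrac{\sqrt3\,\tau}2\Big)\in\big[\tfrac14e^{-\tau},\,e^{-\tau}\big].$$
A walk that leaves must climb all $k$ ramps to return. Let $T=2^{h/2}-1$. Lemma 3 and the strong Markov property give
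$$\tfrac14e^{-\tau}\le\mu_i^i\le e^{-\tau}+2^{-kh/2},\qquad i=3,4,\quad\tau\le T.$$

Suppose that $1\le\varepsilon\le2^{kh/2}/(2G_0)$, and let $\tau_0=\ln(2G_0\varepsilon)\le N$. Then Lemma 5 applies on $[\tau_0/\gamma,T/\gamma]$.

On $[0,\tau_0/\gamma]$, we have $1/\mu_i^i\le8G_0\varepsilon$ for $i=3,4$. The system matrix of $(y_3,y_4)$ therefore has absolute row sums at most $C\varepsilon$ there. The solution in Lemma 5 thus has Euclidean norm at most $\sqrt{2N}e^{C\varepsilon\tau_0/\gamma}$ at $t=0$. Normalizing it gives
$$\Pi\ge cN^{-1/2}\exp\big((\sigma_0T-CN)\varepsilon/\gamma\big).$$
For fixed $k$ and large $h$, $\sigma_0T-CN\ge c2^{h/2}$. ■

## Appendix D
## Proof of Theorem 3

Here $c$ and $C$ depend only on $K$, and $\kappa=\varepsilon\nu\ge1$. The vector field is globally Lipschitz, so solutions exist for all time. Moreover, $\|\dot x\|\le\|\dot w\|$ almost everywhere.

*Step 1: Reduction to $b_i=0$.* The family $g_i-\sum_j(B_jy_j^i-b_jv_j^i)$ starts at zero and evolves by $-\varepsilon L$, so it vanishes identically.

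Let $\beta=\sum_j\|b_j\|$ and $\chi_j=(\beta\|b_j\|)^{1/2}$. For the analysis, give each player with $b_j\ne0$ an extra coordinate. It has local set $\{\chi_j\}$, cost $\frac12(\cdot-\chi_j)^2$, constraint column $-b_j/\chi_j$, and estimates $\chi_jv_j^i$. Its component of $w$ affects nothing else and is started at its equilibrium value. This raises $\|B\|$ by at most 1 and $\|x^*\|$ by at most $\beta$, and leaves $\lambda^*$ unchanged. We may therefore assume that $b_i=0$ and $g_i=By^i$.

*Step 2: A corrected multiplier.* Put
$$X=\|x-x^*\|,\quad Y^2=\sum_j\|y_j^\perp\|^2,\quad Z^2=\sum_j\|y_j-x_j\|_\xi^2,\quad\Lambda=\|\lambda^\perp\|.$$
By (1), $\|y^i-x\|\le2Y$ for all $i$, so $Z\le2Y$.

Let $L_j$ be the invertible matrix obtained by deleting row and column $j$ of $L$. For $i\ne j$, let $u$ be column $i$ of $L_j^{-1}$, extended by $u_j=0$, and set $\pi_{ji}=\bar u$. Since $Q(u)=\xi_iu_i$, (1) gives $\|u\|_\infty^2\le4\xi_i\|u\|_\infty/\nu$. Thus $|\pi_{ji}|\le4\xi_i/\nu$. By construction,
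$$\frac d{dt}\sum_{i\ne j}\pi_{ji}y_j^i=-\varepsilon(\bar y_j-x_j).$$
Define
$$\hat\lambda=\bar\lambda+\frac1\varepsilon\sum_jB_j\sum_{i\ne j}\pi_{ji}(y_j^i-x_j^*).$$
Since $\frac d{dt}\bar\lambda=\sum_jB_j\bar y_j$ and $Bx^*=0$,
$$\frac d{dt}\hat\lambda=B(x-x^*),\qquad\|\hat\lambda-\bar\lambda\|\le C(X+Z)/\kappa.\tag{13}$$

*Step 3: A Lyapunov function.* Let $q=w-w^*+B^T(\hat\lambda-\lambda^*)$. Then
$$\dot w=-q+(x-x^*)-(F(x)-F(x^*))-d,\qquad\dot q=\dot w+B^TB(x-x^*),$$
where $d_i=\nabla_if_i(y^i)-\nabla_if_i(x)+B_i^T(\lambda_i-\hat\lambda)$. Comparing the $y^i$ and the $\lambda_i$ with their arithmetic means and using (13) gives $\|d\|\le C(Y+\Lambda+X/\kappa)$. Set
$$V_1=\Phi(w)+\tfrac12\|\hat\lambda-\lambda^*\|^2,\qquad V_2=\tfrac12\|q\|^2,\qquad V_3=\tfrac12\big(Z^2+\|\lambda-\bar\lambda\|_\xi^2\big).$$
Note that $\frac d{dt}\frac12\|y_j-x_j\|_\xi^2=-\varepsilon Q(y_j)-(\bar y_j-x_j)^T\dot x_j$. Together with Lemma 2, (1), and (13), this yields, almost everywhere,
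$$\begin{aligned}
\dot V_1&\le-X^2+X\|d\|\\
\dot V_2&\le-\tfrac12\|q\|^2+C(X^2+\|d\|^2)\\
\dot V_3&\le-\kappa(Y^2+\Lambda^2)+CY(\|q\|+X+\|d\|+\Lambda).
\end{aligned}$$
Let $V=V_1+\eta V_2+V_3$. Choose $\eta$ small and then a large lower bound on $\kappa$, both in terms of $K$ only. Young's inequality gives
$$\dot V\le-c(X^2+\|q\|^2+Y^2+\Lambda^2).\tag{14}$$
Since $\nabla\Phi$ is 1-Lipschitz and $\Phi$ and $\nabla\Phi$ vanish at $w^*$, we have $\Phi\le\frac12\|w-w^*\|^2$. The initialization then gives $V(0)\le CD^2$.

*Step 4: The peak.* By (13) and (14), $X$, $Z$, and $\|\bar\lambda-\lambda^*\|$ are at most $CD$, and $\int_0^\infty Y^2dt\le CD^2$. Each $y_j^i$ stays in the convex hull of 0 and the past values of $x_j$, so $\|y_j^i-x_j^*\|\le CD$.

For the individual multipliers, let $\mathrm{osc}(v)=\max_{i,l}\|v_i-v_l\|$. The function $\mathrm{osc}(e^{-\varepsilon Lt}v)$ is nonincreasing. By (1), the integral of its square is at most $2\|v-\bar v\|_\xi^2/\kappa\le2\,\mathrm{osc}(v)^2$. It therefore falls by at least half in every 8 time units. Variation of constants, $\mathrm{osc}(g)\le CY$, and Cauchy–Schwarz give
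$$\mathrm{osc}(\lambda(t))\le\mathrm{osc}(\lambda(0))+C\int_0^t2^{-(t-s)/8}Y(s)\,ds\le CD.$$
Hence $\mathrm{err}\le CD$.

*Step 5: Convergence.* Since $q$ and $\hat\lambda$ are bounded, so is $w$. All states and their derivatives are thus bounded, and Barbalat's lemma [11] applied to (14) gives $X,Y\to0$.

Finally, let $\Omega=R^n$ in the original game. Then $\Phi=X^2/2$, and $q=x-x^*+B^T(\hat\lambda-\lambda^*)$ on the original coordinates. If the original $B$ has full row rank, then $\|\hat\lambda-\lambda^*\|\le(\|q\|+X)/\sigma_{\min}(B)$. Also $V_3\le2(Y^2+\Lambda^2)$. So (14) gives $\dot V\le-2\alpha V$, with $\alpha$ depending only on $K$ and $\sigma_{\min}(B)$. ■
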